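# Tight and Depth-Independent Bounds for Deep Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep multiple kernel machine alternately mixes kernels and passes them through nonlinear maps. For $l$ layers, $m$ base kernels and $n$ samples, Zhang & Zhang (2023) stated a generalization bound of order $\sqrt{lm\ln l/n}$ and left open whether the depth can be removed. We remove it for nonnegative mixing weights. With normalized base kernels the bound is $O(\sqrt{m/n})$, simultaneously over all depths, all widths and all nonlinear maps that preserve kernels. Without normalization it loses a factor $\sqrt{\ln n}$. For convex weights and any sequence of polynomial, Gaussian and Laplacian layers, we determine the worst-case Rademacher complexity up to absolute constants for all $l$, $m$ and $n$. Finally, we show that the sign condition cannot be dropped. With signed weights, quadratic layers and width $m$, the rate is $\Theta(\min\{1,lm/\sqrt n\})$.

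## 1. Introduction

A basic question about any layered model is how much each extra layer costs in data. For neural networks, capacity bounds typically pay for depth through a product of layer norms. Deep kernel learning poses the question in a different form. Its layers build a kernel, and the only norm constraint is on the final predictor.

Zhang & Zhang (2023) studied this question for deep multiple kernel machines (DMKMs). Their Theorems 5.4 and 6.2 together give a generalization bound with leading term about
$$\frac{138A}{\lambda\gamma}\sqrt{\frac{lm\ln l}{n}},\tag{1}$$
where $A^2$ bounds the kernel diagonals, $\lambda$ is the regularization parameter and $\gamma$ is the margin. Their lower bound is $\Omega(1/\sqrt n)$, so the roles of both $l$ and $m$ remained undetermined.

We bound the complexity of the whole architecture at once. With nonnegative weights, a deep kernel is a mixture of products of the base kernels. Depth and width only affect the mixing coefficients, and the products form a class of complexity $O(m)$ whatever their degrees. Our contributions are as follows.

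- **A depth-independent bound.** For nonnegative weights and normalized base kernels, we replace (1) by $\frac{14A}{\lambda\gamma}\sqrt{m/n}$ (Theorem 4.3).
- **The exact order at every depth.** We define an effective dimension $\Delta\le m+1$ and prove that, for the standard layers, the worst-case Rademacher complexity is $\Theta(\sqrt{\Delta/n})$ (Theorems 5.2 and 6.1).
- **Optimality in the margin.** The product $\sqrt m/(\lambda\gamma)$ is necessary in the generalization gap itself (Theorem 6.2).
- **The exact order for signed weights.** With quadratic layers the rate is $\Theta(\min\{1,lm/\sqrt n\})$ (Theorem 7.1). This corrects the earlier estimate for signed combinations.

Sections 2 and 3 cover earlier work and notation. Section 4 gives the upper bounds, Section 5 evaluates them, and Section 6 gives the lower bounds. Section 7 treats signed weights. Sections 8 and 9 discuss the results and conclude. Complete proofs are in the appendix.

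## 2. Related Work

### 2.1. Deep and Compositional Kernels

Layered kernels were introduced by Cho & Saul (2009). Zhuang et al. (2011) and Strobl & Visweswaran (2013) added learned nonnegative weights. Daniely et al. (2017) expanded a compositional kernel into random products to construct random features, and Liang & Tran-Bach (2020) described such kernels through branching processes. We borrow this representation. Those papers study one fixed kernel, whereas we need control that is uniform over learned kernels.

### 2.2. Capacity Bounds for Learned Kernels

Srebro & Ben-David (2006) and Ying & Campbell (2010) bounded the cost of learning a kernel by the pseudo-dimension of the kernel family. For one layer of convex combinations, Cortes et al. (2010) obtained the sharp rate $\sqrt{\ln m/n}$. Passing to a convex hull and chaining the Rademacher chaos are both established tools in this literature.

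The closest results to ours are (1) and the bound of Strobl & Visweswaran (2013), in which the chaos complexity is proportional to the number of weights.

Recent kernel ladders form a different model, whose layers act on functions from the previous space. Mohammadigohari et al. (2026) give bounds for finite dictionaries of ladders fixed in advance. Mohammadigohari & Sang (2026) allow full adaptation, at the price of a product of one factor per layer.

## 3. Preliminaries

Let $D=\{(x_i,y_i)\}_{i=1}^n$, with $n\ge2$, be an i.i.d. sample from $\mathcal X\times\{-1,1\}$. We write $\mathcal E(f)$ and $\hat{\mathcal E}_D(f)$ for the expected and empirical values of the margin loss $\min\{1,\max\{0,1-yf(x)/\gamma\}\}$. All suprema are assumed measurable.

Products and functions of kernels are pointwise. The constant kernel $1$ is denoted by $J$, and $K\succeq K'$ means that $K-K'$ is a kernel. The letter $c$ denotes a positive absolute constant, and $\asymp$ denotes equality up to absolute constant factors.

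### 3.1. Deep Kernel Domains

Fix base kernels $K_1,\dots,K_m$. A **layer map** is a power series $g$ with nonnegative coefficients. On an open interval centered at zero, these are exactly the functions that send every kernel with values in that interval to a kernel (Schoenberg, 1942; Rudin, 1959).

The **standard layers** are the polynomial, Gaussian and Laplacian maps
$$t^a\quad(a=2,3,\dots),\qquad e^{a(t-1)}\quad(a>0),\qquad e^{-a\sqrt{1-t}}\quad(a>0).$$
The last is a layer map because $1-\sqrt{1-t}$ has nonnegative coefficients.

**Definition 3.1 (nonnegative domain).** Consider the kernels obtained from the base kernels by finitely many nonnegative linear combinations, products and layer maps, where each series converges on the diagonal of its input. The domain $\mathcal K_+$ consists of all such kernels with $\sup_xK(x,x)\le A^2$.

This one domain contains all depths and widths. Every unit may learn its own layer map.

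**Definition 3.2 (convex domain).** Suppose $K_s(x,x)\le1$ for all $s$ and $x$, and fix layer maps $g_2,\dots,g_l$ with $g_i(1)=1$. Set
$$\mathcal K^1_{\rm conv}=\{K_1,\dots,K_m\},\qquad \mathcal K^i_{\rm conv}=\{g_i(Q):Q\in\operatorname{conv}\mathcal K^{i-1}_{\rm conv}\}.$$

For a domain $\mathcal K$, let
$$\mathcal F_\lambda(\mathcal K)=\bigcup_{K\in\mathcal K}\{f\in\mathcal H_K:\|f\|_{\mathcal H_K}\le1/\lambda\},$$
where $\mathcal H_K$ is the reproducing kernel Hilbert space of $K$. Comparison with $f=0$ shows that this class contains every minimizer of $\hat{\mathcal E}_D(f)+\lambda\|f\|_{\mathcal H_K}$.

### 3.2. Complexity Measures

Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs, and put $X(K)=\frac1n\sum_{i<j}\epsilon_i\epsilon_jK(x_i,x_j)$.

**Definition 3.3 (Rademacher and chaos complexities).** Set
$$\hat R_D(\mathcal F)=\mathbb E_\epsilon\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\epsilon_if(x_i)\Big|,\qquad \hat U_D(\mathcal K)=\mathbb E_\epsilon\sup_{K\in\mathcal K}|X(K)|.$$
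Their expectations over $D$ are $R_n$ and $U_n$.

On the unit ball of $\mathcal H_K$, the maximum of $\sum_i\epsilon_if(x_i)$ is $(\sum_iK(x_i,x_i)+2nX(K))^{1/2}$. If the diagonals are at most $A^2$, Jensen's inequality therefore gives
$$nR_n(\mathcal F_1(\mathcal K))^2\le A^2+2U_n(\mathcal K).\tag{2}$$

**Definition 3.4 (effective dimension).** For $\mathcal K^l_{\rm conv}$, let $Z$ be the nonnegative integer random variable with generating function $G=g_l\circ\dots\circ g_2$. For $l=1$, take $Z=1$. Put $\varphi(0)=0$, and for $k>0$ put
$$\varphi(k)=\min\Big\{n,\ \bar k\ln\frac{em}{\bar k}\Big\},\qquad \bar k=\min\{k,m\}.$$
The effective dimension is $\Delta=1+\mathbb E\varphi(Z)$.

The function $\varphi$ is concave and nondecreasing. It equals $\min\{m,n\}$ for all $k\ge\min\{m,n\}$.

## 4. Generalization Bounds Based on the Rademacher Chaos Complexity

For $z\in\{0,1,\dots\}^m$, call $K^z=\prod_sK_s^{z_s}$ a **monomial** of degree $|z|=\sum_sz_s$. We first reduce deep kernels to monomials.

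**Lemma 4.1.** *Every $K\in\mathcal K_+$ is a pointwise absolutely convergent series $\sum_zc_zK^z$ with $c_z\ge0$. For $K\in\mathcal K^l_{\rm conv}$, the coefficients can be chosen so that $\sum_{|z|=k}c_z=\mathbb P(Z=k)$ for every $k$.*

*Proof Sketch.* Multiply out the layers. Setting all base kernels equal to one variable identifies the total weight of each degree. □

There are infinitely many monomials, but their logarithms lie in a space of dimension $m$.

**Lemma 4.2.** *Suppose $K_s(x,x)\le1$ for all $s$ and $x$. For every integer $k\ge1$, the class $\mathcal M_k$ of monomials with at most $k$ distinct factors satisfies $\hat U_D(\mathcal M_k)\le23\varphi(k)$.*

*Proof Sketch.* Fix the factors and the parities of their exponents. This fixes the sign of the monomial, and its modulus ranges over a class of pseudo-dimension at most $k$. Then apply chaining. □

These two lemmas lead to the main result.

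**Theorem 4.3.** *Consider any of the following cases.*

*(a) $\mathcal K=\mathcal K_+$ and $d=2m\ln(en)$.*

*(b) $\mathcal K=\mathcal K_+$, the diagonals $x\mapsto K_s(x,x)$ attain their maxima at a common point, and $d=m$.*

*(c) $\mathcal K=\mathcal K^l_{\rm conv}$, $A=1$ and $d=\Delta$.*

*Then $\hat U_D(\mathcal K)\le23A^2d$ for every sample. Moreover, for $\lambda,\gamma>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$ every $f\in\mathcal F_\lambda(\mathcal K)$ satisfies*
$$\mathcal E(f)\le\hat{\mathcal E}_D(f)+\frac{14A}{\lambda\gamma}\sqrt{\frac dn}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

**Remark 4.4.** Case (b) covers all normalized base kernels, meaning those with constant diagonal. It also covers polynomial kernels on a centered ball. It removes the factor $\sqrt{l\ln l}$ from (1), even when the architecture is chosen after seeing the data. No Lipschitz condition is needed, which matters because the Laplacian layer has infinite slope at $1$. For $m=1$, the bound matches the $\Omega(1/\sqrt n)$ lower bound of Zhang & Zhang (2023).

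## 5. Estimating the Effective Dimension

Our lower bounds will involve
$$W=\sup_{k>0}\varphi(k)\,\mathbb P(Z\ge k).$$
The supremum is attained at an integer $k\in[m]$. Markov's inequality gives $W\le\mathbb E\varphi(Z)$, and the next lemma reverses this inequality.

**Lemma 5.1.** *For arbitrary layer maps, $\mathbb E\varphi(Z)\le W\ln(em)$. For standard layers, in any order and with any parameters, $\mathbb E\varphi(Z)\le64W$.*

**Theorem 5.2.** *Suppose that all layers are standard.*

*(a) If no layer is Laplacian, put $\mu_1=1$, $\mu_i=\prod_{j=2}^ig_j'(1)$ and $\beta=\sum_{i=1}^l\mu_i$. Then*
$$\Delta\asymp1+\mu_l\min\Big\{\frac n\beta,\ \ln\Big(1+\frac m\beta\Big)\Big\}.$$

*(b) If some layer is Laplacian and $n\ge m$, then $\Delta\asymp1+m\,(1-G(1-1/m))$.*

*Proof Sketch of both results.* Without Laplacian layers, $Z$ is positive with probability of order $\mu_l/\beta$, and it is then typically of order $\beta$. With a Laplacian layer, $Z$ has a heavy tail, and the largest values of $\varphi$ dominate its mean. □

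**Remark 5.3.** Suppose that $n\ge m$, $l\ge2$, and one layer map is repeated. Up to factors depending only on $a$, we obtain the following orders.

| Layer | Effective dimension $\Delta$ |
|---|---|
| Polynomial, or Gaussian with $a>1$ | $1+a^l\ln(1+m/a^l)$ |
| Gaussian with $a=1$ | $1+\ln(1+m/l)$ |
| Gaussian with $a<1$ | $1+a^l\ln(1+m)$ |
| Laplacian | $m^{1-2^{1-l}}$ |

## 6. Lower Bounds

Let $R^*(\mathcal K)$ and $U^*(\mathcal K)$ be the suprema of $R_n(\mathcal F_1(\mathcal K))$ and $U_n(\mathcal K)$ over all input spaces, all distributions, and all choices of $m$ base kernels with diagonals at most one. The **width** of a construction is the largest number of kernels in one layer.

**Theorem 6.1.** *For all $l,m,n$ and all layer maps, $nR^*(\mathcal K^l_{\rm conv})^2\ge c(1+W)$. Consequently, for every sequence of standard layers,*
$$nR^*(\mathcal K^l_{\rm conv})^2\asymp1+U^*(\mathcal K^l_{\rm conv})\asymp\Delta.$$
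*The lower bound uses only one kernel in each layer above the first.*

*Proof Sketch.* Split the input space into about $k$ blocks of about $\ln(em/k)$ points. One base kernel per block records the signs in that block. The terms of degree at least $k$ respond to a constant fraction of the blocks at once. □

A lower bound on Rademacher complexity need not carry over to the margin loss. The next theorem bounds the generalization gap directly.

**Theorem 6.2.** *Let $g_i(t)=t^2$, $l\ge2+\log_2m$ and $64\le1/(\lambda\gamma)\le3\sqrt m$. There are $m$ base kernels with unit diagonal such that, for every $n$ and a suitable distribution,*
$$\mathbb E_D\sup_{f\in\mathcal F_\lambda(\mathcal K^l_{\rm conv})}\big(\mathcal E(f)-\hat{\mathcal E}_D(f)\big)\ge c\min\Big\{1,\frac1{\lambda\gamma}\sqrt{\frac mn}\Big\}.$$
*Width $m$ suffices.*

*Proof Sketch.* Each of about $(\lambda\gamma)^{-2}$ hidden kernels stores $m/2$ numbers. The last layer decodes arbitrary labels from them. □

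**Remark 6.3.** For one layer of combinations, $m$ and $(\lambda\gamma)^{-2}$ enter additively up to logarithms (Srebro & Ben-David, 2006). Theorem 6.2 shows that at logarithmic depth they multiply.

## 7. Bounds for Signed Combinations

Let $\mathcal K^l_{\rm span}$ consist of the outputs of the following networks of depth $l$ and width $m$. The first layer contains the base kernels. Each later kernel is the square of a real linear combination of the preceding layer, with its own weights. Each combination must itself be a kernel with diagonal at most one.

**Theorem 7.1.** *For $m\ge58$ and $l\ge5$,*
$$nR^*(\mathcal K^l_{\rm span})^2\asymp1+U^*(\mathcal K^l_{\rm span})\asymp\min\{n,l^2m^2\}.$$
*The lower bound holds even if every combination has nonnegative values and weights summing to one.*

*Proof Sketch.* Near the identity matrix, positive semidefiniteness imposes no restriction. Signed weights can therefore simulate a quadratic neural network on the off-diagonal entries. We then adapt the bit extraction method of Koiran & Sontag (1995), Bartlett et al. (1998) and Sakurai (1998). □

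**Remark 7.2.** Theorem 6.2 of Zhang & Zhang (2023) asserts $U_n=O(A^2lm\ln l)$ for signed combinations and nondecreasing maps. Squaring is nondecreasing on all values used in our construction. That assertion therefore fails when the kernels in a layer have their own weights. Their inequality (12) assumes that combining members of a domain cannot raise its pseudo-dimension, which is not true in general.

## 8. Discussion

With convex weights, the effect of depth depends on the layers. Polynomial layers and Gaussian layers with $a>1$ raise the effective dimension from order $\ln m$ to order $m$ within $O(\ln m)$ layers. Laplacian layers do so within $O(\ln\ln m)$ layers. Further depth then costs at most a constant factor. Gaussian layers with $a\le1$ lower the effective dimension as the depth grows.

Two gaps remain. We have not shown that the factor $\ln(en)$ in Theorem 4.3(a) is necessary. For a prescribed sequence of nonstandard layer maps, our bounds on $nR^{*2}$ may differ by a factor of order $\ln(em)$.

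## 9. Conclusion

DMKMs with nonnegative weights satisfy a generalization bound that is free of depth and width. For convex weights and the standard layers, the effective dimension gives the worst-case Rademacher complexity up to constants. With unrestricted signed weights, the complexity can grow linearly in the depth. Extending these results to infinite families of base kernels is a natural next step.

## A. Appendix Outline

Appendices B to E prove the results of Sections 4 to 7, in that order. We use the following known facts.

- **Covering** (Haussler, 1995). Let a class of $[0,1]$-valued functions have pseudo-dimension at most $d$, and let $\eta\in(0,1]$. In $L_1$ of any probability measure, the class has an $\eta$-cover by at most $e(d+1)(2e/\eta)^d$ of its members.
- **Pseudo-dimension** (Anthony & Bartlett, 1999, Chapter 11 and Theorem 8.3). A vector space of dimension $d$ has pseudo-dimension $d$, and composing with a nondecreasing map does not increase it. A class that depends on $p$ parameters through polynomials of degree at most $q$ has pseudo-dimension at most $2p\log_2(12q)$.
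- **Hypercontractivity** (O'Donnell, 2014, Theorem 9.21). A polynomial $Y$ of degree two in independent signs satisfies $\|Y\|_p\le(p-1)\|Y\|_2$ for $p\ge2$.
- **Margin bound** (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7). With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy $\mathcal E(f)\le\hat{\mathcal E}_D(f)+\frac2\gamma R_n(\mathcal F)+\sqrt{\ln(1/\delta)/(2n)}$.
- **Unit balls.** A function $f$ lies in the unit ball of $\mathcal H_K$ exactly when $K\succeq f\otimes f$. If $K(x_0,x_0)=1$, then $K(\cdot,x_0)$ lies in this ball.

## B. Generalization Bounds

### B.1. Proof of Lemma 4.1

We use induction on the construction of $K$. Apply one allowed operation to series with nonnegative coefficients and multiply out. The result is a countable sum of nonnegative multiples of monomials.

On the diagonal all terms are nonnegative, so the sum equals the finite number $K(x,x)$. Each monomial is a kernel, so
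$$|K^z(x,x')|\le\tfrac12\big(K^z(x,x)+K^z(x',x')\big).$$
The sum therefore converges absolutely everywhere, which justifies the expansion off the diagonal. Discard the monomials that vanish identically and collect the others.

For $K\in\mathcal K^l_{\rm conv}$, run its construction on variables $t_1,\dots,t_m\in[-1,1]$ to obtain a series $\sum_zc_zt^z$. If every variable equals $t$, each convex combination averages equal numbers, and the output is $G(t)$. Comparing coefficients gives the claim. □

### B.2. Proof of Lemma 4.2

Fix the sample. View functions as defined on the pairs $i<j$, and let $\|M\|$ be the root mean square of $M$ over these pairs. Then $\|X(M)\|_2\le\|M\|/\sqrt2$. We start with a chaining estimate of the kind used by Ying & Campbell (2010).

**Lemma B.1.** *Let $d,H\ge1$. Let $\mathcal M$ be a union of $N$ classes of the form $\{\sigma u:u\in\mathcal G\}$. In each, $\sigma$ is a fixed function with values in $\{-1,0,1\}$, and $\mathcal G$ is a $[0,H]$-valued class of pseudo-dimension at most $d$. If $\|M\|\le1$ for all $M\in\mathcal M$, then*
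$$\hat U_D(\mathcal M)\le2.6\ln N+(18.2+5.2\ln H)\,d.$$

*Proof.* An $L_1$ cover of $\mathcal G/H$ at radius $16^{-j}H^{-2}$ gives a $\|\cdot\|$ cover of $\sigma\mathcal G$ at radius $4^{-j}$. Use the covering fact and $e(d+1)\le(2e)^d$. For each $j\ge1$ we obtain a $4^{-j}$-cover $\mathcal C_j\subseteq\mathcal M$ with
$$\ln|\mathcal C_j|\le L_j:=\ln N+d\big(2\ln(2e)+j\ln16+2\ln H\big).$$

Put $\mathcal C_0=\{0\}$. Assign to each $M\in\mathcal C_j$ a parent $\pi M\in\mathcal C_{j-1}$ within distance $4^{1-j}$. Hypercontractivity with $p=L_j\ge2$ gives
$$\mathbb E\max_{M\in\mathcal C_j}|X(M-\pi M)|\le|\mathcal C_j|^{1/p}\,p\,\frac{4^{1-j}}{\sqrt2}\le\frac e{\sqrt2}\,4^{1-j}L_j.$$

The map $X$ is linear on a finite-dimensional space. Telescoping along parents and letting the finest radius tend to zero gives
$$\hat U_D(\mathcal M)\le\frac e{\sqrt2}\sum_{j\ge1}4^{1-j}L_j.$$
Now use $\sum_j4^{1-j}=4/3$ and $\sum_jj4^{1-j}=16/9$. □

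To prove Lemma 4.2, we may assume $k\le m$. Group the monomials by their support $S=\{s:z_s>0\}$ and by the parities of the exponents on $S$. The number of groups is at most
$$\sum_{j\le k}\binom mj2^j\le(2em/k)^k.$$

Within one group, $\sigma=\operatorname{sgn}K^z$ is a fixed function. Where $\sigma=0$, all members vanish, so these pairs belong to no shattered set. Elsewhere,
$$|K^z|=\exp\Big(\sum_{s\in S}z_s\ln|K_s|\Big).$$
The moduli thus have pseudo-dimension at most $k$. Lemma B.1 with $H=1$ gives
$$\hat U_D(\mathcal M_k)\le2.6k\ln(2em/k)+18.2k\le23k\ln(em/k).$$
The trivial bound $|X(K^z)|\le n/2$ completes the proof. □

### B.3. Proof of Theorem 4.3

Write $K=\sum_zc_zK^z$ as in Lemma 4.1.

**Case (a).** Let $t_z=\frac1n\sum_iK^z(x_i,x_i)$, so that $\sum_zc_zt_z\le A^2$. Monomials with $t_z=0$ vanish on the sample. Hence $\hat U_D(\mathcal K_+)\le A^2\hat U_D(\mathcal M)$, where $\mathcal M=\{K^z/t_z:t_z>0\}$.

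Each $M\in\mathcal M$ has a positive semidefinite Gram matrix of trace $n$. Thus $|M_{ij}|\le n$, and
$$\sum_{i\ne j}M_{ij}^2\le\sum_{i\ne j}M_{ii}M_{jj}=n^2-\sum_iM_{ii}^2\le n(n-1).$$
In particular $\|M\|\le1$.

Group the monomials as in B.2, into at most $3^m$ groups. The factor $1/t_z$ adds a constant to the exponent, so the pseudo-dimension of the moduli in each group is at most $m+1\le2m$. Lemma B.1 with $H=n$ gives
$$\hat U_D(\mathcal M)\le2.6m\ln3+2m(18.2+5.2\ln n)\le46m\ln(en).$$

**Case (b).** Discard zero base kernels and rescale the others so that $K_s(x,x)\le1=K_s(x_0,x_0)$. This does not change $\mathcal K_+$. Now $\sum_zc_z=K(x_0,x_0)\le A^2$, and so
$$\hat U_D(\mathcal K_+)\le A^2\hat U_D(\mathcal M_m)\le23A^2m.$$

**Case (c).** Every $K\in\mathcal K^l_{\rm conv}$ satisfies
$$|X(K)|\le\sum_{k\ge0}\mathbb P(Z=k)\max_{|z|=k}|X(K^z)|.$$
The right side does not depend on $K$. Use $\mathbb E|X(J)|\le1$ for $k=0$ and Lemma 4.2 for $k\ge1$. This gives $\hat U_D\le1+23\,\mathbb E\varphi(Z)\le23\Delta$.

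In all three cases $d\ge1$, so (2) yields $R_n(\mathcal F_\lambda(\mathcal K))\le(A/\lambda)\sqrt{47d/n}$. The margin bound and $2\sqrt{47}<14$ finish the proof. □

## C. Estimating the Effective Dimension

We prove Lemma 5.1 and Theorem 5.2 together.

### C.1. Arbitrary Layers

The variable $\varphi(Z)$ takes values in $\{0\}\cup[1,m]$. By the definition of $W$, we have $\mathbb P(\varphi(Z)\ge t)\le W/\max\{1,t\}$ for $t>0$. Integrating over $(0,m]$ gives $\mathbb E\varphi(Z)\le W\ln(em)$.

For the remaining cases, put $\tau_i(u)=1-g_i(1-u)$ and $\tau(u)=1-G(1-u)$. Then $\tau=\tau_l\circ\dots\circ\tau_2$. Each $\tau_i$ maps $[0,1]$ into itself, is concave and nondecreasing, and vanishes at zero.

### C.2. Polynomial and Gaussian Layers

We use the shape function method for branching processes (see Kersting, 2017). Let $a_i=g_i'(1)$ and $x=a_iu$.

If $x\le2$, both $(1-u)^{a_i}$ (for $a_i\ge2$) and $e^{-a_iu}$ are at least $(1-x/2)^2$. Hence
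$$\tau_i(u)\le x-x^2/4\le\frac x{1+x/4}.$$
If $x>2$, the last expression exceeds one, so it still bounds $\tau_i(u)$.

Set $p_1=1$ and $p_i=\tau_i(p_{i-1})$. The bound gives $\mu_i/p_i\ge\mu_{i-1}/p_{i-1}+\mu_i/4$. Therefore
$$p:=\mathbb P(Z>0)=p_l\le4\mu_l/\beta.$$

Let $G_i=g_i\circ\dots\circ g_2$. Since $g_i''(1)\le a_i^2$, the chain rule gives
$$G_i''(1)/\mu_i\le\mu_i+G_{i-1}''(1)/\mu_{i-1}.$$
Thus $\mathbb EZ=\mu_l$ and $\mathbb EZ^2\le\mu_l\beta$.

Apply Jensen's inequality conditionally on $Z>0$. The map $p\mapsto p\,\varphi(\mu_l/p)$ is nondecreasing by concavity, so
$$\mathbb E\varphi(Z)\le p\,\varphi(\mu_l/p)\le\frac{4\mu_l}\beta\,\varphi(\beta/4).$$

In the other direction, Cauchy–Schwarz gives
$$\mu_l\le p\beta/8+\sqrt{\mu_l\beta\,\mathbb P(Z\ge\beta/8)}.$$
Since $p\beta/8\le\mu_l/2$, we get $\mathbb P(Z\ge\beta/8)\ge\mu_l/(4\beta)$. Hence
$$W\ge\frac{\mu_l}{4\beta}\,\varphi(\beta/8)\ge\frac{\mu_l}{8\beta}\,\varphi(\beta/4).$$

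It follows that $\mathbb E\varphi(Z)\le32W$ and $\mathbb E\varphi(Z)\asymp\mu_l\varphi(\beta)/\beta$. Finally, $\varphi(\beta)/\beta\asymp\min\{n/\beta,\ln(1+m/\beta)\}$, which proves Theorem 5.2(a). □

### C.3. At Least One Laplacian Layer

For $s\in[0,1]$, concavity gives $\tau_i(su)\ge s\tau_i(u)$. For a Laplacian layer, $\tau_i$ is concave in $\sqrt u$, so $\tau_i(su)\ge\sqrt s\,\tau_i(u)$. Composing the layers gives $\tau(su)\ge\sqrt s\,\tau(u)$.

Let $\rho(k)=\mathbb E\min\{1,Z/k\}$. For $k\ge1$ we have $\tau(1/k)=\mathbb E[1-(1-1/k)^Z]$, which lies between $(1-1/e)\rho(k)$ and $\rho(k)$. For $0<k<1$ we have $\rho(k)=\rho(1)$. Consequently
$$\rho(k)\le2\sqrt{k'/k}\;\rho(k')\qquad\text{whenever }0<k\le k'\text{ and }k'\ge1.\tag{3}$$

Let $\kappa$ be the smallest real number in $[1,m]$ at which $\varphi$ is maximal. Every integer $z\ge0$ satisfies
$$\varphi(z)\le\frac{\varphi(\kappa)}\kappa\int_0^\kappa\min\{1,z/k\}\,dk.$$
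For $z=0$ or $z\ge\kappa$, this is an equality. For $1\le z<\kappa$, it reads $\ln(em/z)\le\ln(em/\kappa)\ln(e\kappa/z)$. That is an instance of $1+x+y\le(1+x)(1+y)$ with $x,y\ge0$. Taking expectations and using (3) gives
$$\mathbb E\varphi(Z)\le4\varphi(\kappa)\rho(\kappa).$$

By (3) again,
$$\tfrac18\rho(\kappa)\le\rho(16\kappa)\le\tfrac1{16}\rho(\kappa)+\mathbb P(Z\ge\kappa).$$
Thus $W\ge\varphi(\kappa)\rho(\kappa)/16$, and so $\mathbb E\varphi(Z)\le64W$. If $n\ge m$, then $\kappa=m$ and $\mathbb E\varphi(Z)\asymp m\rho(m)\asymp m\tau(1/m)$. This proves Theorem 5.2(b). □

The last row of the table in Remark 5.3 follows by iterating $(1-e^{-a})\sqrt u\le\tau_i(u)\le a\sqrt u$. The accumulated exponents of the constants sum to less than two. The other rows follow by summing the geometric series that defines $\beta$.

## D. Lower Bounds

### D.1. Two Tools

**Random signs.** Sample uniformly from $N\le n$ points, and put $\xi_x=\sum_{i:x_i=x}\epsilon_i$. With $r=n/N\ge1$, we have $\mathbb E\xi_x^2=r$ and $\mathbb E\xi_x^4\le r+3r^2\le4r^2$. Hölder's inequality gives $\mathbb E|\xi_x|\ge\sqrt r/2$, so
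$$\mathbb E\sum_x|\xi_x|\ge\tfrac12\sqrt{nN}.\tag{4}$$

Suppose that $\mathcal F$ shatters these points with margin $\gamma$, meaning that each labeling $y$ has some $f\in\mathcal F$ with $yf\ge\gamma$. Choose $f$ to match the signs of $\xi$. If the $\epsilon_i$ are taken as the labels, this $f$ has $\mathcal E(f)=\frac12$ and $\hat{\mathcal E}_D(f)=\frac12-\frac1{2n}\sum_x|\xi_x|$. Therefore
$$R_n(\mathcal F)\ge\frac\gamma2\sqrt{\frac Nn},\qquad \mathbb E\sup_f\big(\mathcal E(f)-\hat{\mathcal E}_D(f)\big)\ge\frac14\sqrt{\frac Nn}.\tag{5}$$
If more than $n$ points are shattered, we use $n$ of them.

**Partition kernels.** Add a point $x_0$ of probability zero to the input space. For a set $S$ not containing $x_0$, let $P_S(x,x')$ be $1$ if $\mathbf 1_S(x)=\mathbf 1_S(x')$ and $0$ otherwise. This is a kernel with unit diagonal. It satisfies $P_\emptyset=J$ and $P_S(\cdot,x_0)=1-\mathbf 1_S$.

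When a construction needs fewer than $m$ base kernels, we add copies of $J$.

### D.2. Proof of Theorem 6.1

Taking all base kernels equal to $J$ and $N=\gamma=1$ in (5) gives $nR^{*2}\ge1/4$. This settles $m=1$, where $W\le1$.

For $m\ge2$, choose an integer $k\ge1$ attaining $W$. We may assume $W>0$. Set
$$B=\lfloor\min\{k,m/2,n\}\rfloor,\qquad q=\lfloor\min\{\log_2(m/B),\,n/B\}\rfloor.$$
Then $B,q\ge1$, $B2^q\le m$ and $Bq\le n$. We have $\log_2x\ge\frac12\ln(ex)$ for $x\ge2$, and $B\ge\min\{k,m,n\}/4$. Together with the concavity of $\varphi$, these give
$$Bq\ge\varphi(B)/4\ge\varphi(k)/16.$$

Take the uniform distribution on $B$ blocks of $q$ points. The base kernels are the $P_S$ with $S$ contained in a single block. There are at most $B2^q\le m$ of them.

Given the sample and the signs, let $S_b$ be the set of points in block $b$ with $\xi_x<0$. Put $Q=\frac1B\sum_bP_{S_b}$. Then $K=G(Q)$ belongs to $\mathcal K^l_{\rm conv}$ when $l\ge2$. For $l=1$, the same lower bound applies, because replacing a domain by its convex hull does not change $\sup_K\sum_{i,j}\epsilon_i\epsilon_jK(x_i,x_j)$.

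Let $p=\mathbb P(Z\ge B)\ge\mathbb P(Z\ge k)$ and $\tilde G(t)=\mathbb E[t^Z\mid Z\ge B]$. The series $G-p\tilde G$ has nonnegative coefficients, so $K\succeq p\,\tilde G(Q)$. Hence
$$f=\sqrt p\;\tilde G(Q(\cdot,x_0))$$
lies in the unit ball of $\mathcal H_K$.

Where $\xi_x\ge0$, this function equals $\sqrt p$. Elsewhere it equals $\sqrt p\,\tilde G(1-1/B)\le\sqrt p/e$. Thus
$$\sum_i\epsilon_if(x_i)\ge\sqrt p\,\Big(\sum_x\xi_x+(1-1/e)\sum_x\max\{-\xi_x,0\}\Big).$$
Take expectations and use the symmetry of $\xi_x$ together with (4). We obtain $nR_n\ge\frac14(1-1/e)\sqrt{pnBq}$, and so
$$nR_n^2\ge pBq/41\ge W/656.$$

For standard layers, combine this with Lemma 5.1, inequality (2) and Theorem 4.3(c). □

### D.3. Proof of Theorem 6.2

Set $T=\lfloor(64\lambda\gamma)^{-2}\rfloor$, $T'=100T$, $r=\lfloor m/2\rfloor$ and $p=2^{l-2}\ge m$. The assumptions give $1\le T\le m/455$.

**An encoding matrix.** We use a Kashin representation (see Lyubarskii & Vershynin, 2010), and include the short proof. Let $\Gamma$ be a random $T\times T'$ sign matrix with columns $\Gamma_t$. For a unit vector $\omega$, Khinchin's inequality gives $\mathbb E|\langle\Gamma_1,\omega\rangle|\ge1/\sqrt2$ (Szarek, 1976). By symmetrization and contraction,
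$$\mathbb E\sup_{\|\omega\|_2=1}\Big(\mathbb E|\langle\Gamma_1,\omega\rangle|-\frac{\|\Gamma^\top\omega\|_1}{T'}\Big)\le\frac2{T'}\,\mathbb E\Big\|\sum_t\epsilon_t\Gamma_t\Big\|_2\le2\sqrt{\frac T{T'}}=\frac15.$$
We can therefore fix $\Gamma$ with $\|\Gamma^\top\omega\|_1/T'\ge\|\omega\|_2/2$ for all $\omega$. The left side is the support function of the convex set $\{\Gamma v/T':v\in[-1,1]^{T'}\}$. This set thus contains the Euclidean ball of radius $1/2$.

**Base kernels.** The points are the pairs $(u,b)\in[T]\times[r]$, together with $x_0$. For $t\in[T']$, $\sigma=\pm1$ and $b\in[r]$, put
$$S_{t\sigma}=\{(u,b'):\Gamma_{ut}\ne\sigma\},\qquad S_b=[T]\times\{b\}.$$
Use $J$ and the partition kernels of these sets. Their number is $1+200T+r\le m$.

**Fitting a labeling $y$.** For each $b$, choose $v_{tb}\in[-1,1]$ such that
$$\frac1{T'}\sum_t\Gamma_{ut}v_{tb}=\frac{y(u,b)}{2\sqrt T}\qquad\text{for all }u.$$
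Since $(1-1/m)^p\le1/e$, there are $\nu_{t\sigma b}\in[0,1/m]$ with $(1-\nu_{t\sigma b})^p=(3+\sigma v_{tb})/4$. By repeated squaring, layer $l-1$ can contain $J$ and the $2T'$ kernels
$$Q_{t\sigma}=\Big(\tfrac12P_{S_{t\sigma}}+\sum_b\nu_{t\sigma b}P_{S_b}+\Big(\tfrac12-\sum_b\nu_{t\sigma b}\Big)J\Big)^p.$$

At the pair $((u,b),x_0)$, the kernel $Q_{t\sigma}$ equals $(3+\Gamma_{ut}v_{tb})/4$ if $\sigma=\Gamma_{ut}$. Otherwise it lies in $[0,2^{-p}]$. Let $Q$ be the average of these kernels, and let $h=Q(\cdot,x_0)$. Then
$$\Big|h(u,b)-\frac38-\frac{y(u,b)}{16\sqrt T}\Big|\le2^{-m}\le\frac1{32\sqrt T}.$$

Take the output kernel $K=((J+Q)/2)^2$ and the function $f=h/2-3/16$. We have
$$K\succeq\tfrac14J+\tfrac12Q\succeq\tfrac14J+\tfrac12\,h\otimes h\succeq f\otimes f.$$
So $f$ lies in the unit ball of $\mathcal H_K$, and $yf\ge1/(64\sqrt T)\ge\lambda\gamma$.

Thus $\mathcal F_\lambda$ shatters $Tr\ge cm/(\lambda\gamma)^2$ points with margin $\gamma$. Inequality (5) completes the proof. □

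## E. Bounds for Signed Combinations

### E.1. Proof of the Upper Bound in Theorem 7.1

The output takes values in $[0,1]$. It is a polynomial of degree less than $2^l$ in at most $lm^2$ weights. Its pseudo-dimension is therefore at most $2lm^2(l+4)$. Lemma B.1 with $N=H=1$ gives $U^*=O(l^2m^2)$. Also $U^*\le n/2$, and (2) transfers both bounds to $R^*$. □

### E.2. Proof of the Lower Bound in Theorem 7.1

**Simulating arithmetic.** Let $\mathcal X$ be finite and ordered. For a real function $u$ on the pairs $x<x'$, let $[u]$ be the symmetric matrix with unit diagonal and off-diagonal entries $u$. Thus $[0]=I$, $[1]=J$ and $[u]^2=[u^2]$.

Keep $I$ and $J$ in every layer below the output. Say that a layer **holds** $u$ if $[u]$ is a combination of its kernels with weights summing to one. The functions held by a layer form a vector space containing the constants.

Suppose that a layer holds $u$. Choose a constant $b$ with $u+b\ge0$. For small $\eta>0$, the matrices $[\eta(u+b)]$ and $[\eta(u+b+1)]$ are nonnegative and diagonally dominant, so they are admissible combinations. A layer containing their squares holds $(u+b)^2$ and $(u+b+1)^2$. It therefore holds both $u$ and $u^2$.

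Now use $4uv=(u+v)^2-(u-v)^2$. A layer with $2+4k$ kernels can hold any $k$ products of two functions held by the preceding layer. Copying a function counts as one product.

**Encoding the labels.** Set $w=\lfloor m/58\rfloor$ and $L=\lfloor(l-3)/2\rfloor$. Let $\mathcal X=[w]^2\times[L]^2$, with points $x=(p,q,t,j)$. Given a labeling $y$, define functions of $(p,q,t)$ backwards by
$$\theta_L=y(p,q,t,L),\qquad\theta_r=y(p,q,t,r)\sqrt{(\theta_{r+1}+2)/3}.$$
Then $\theta_{r+1}=3\theta_r^2-2$ and $y(p,q,t,r)\,\theta_r\in[1/\sqrt3,1]$. Polynomial interpolation in $t$ gives matrices $C_1,\dots,C_L$ with
$$\theta_1=\sum_{r=1}^LC_r(p,q)\,t^{L-r}.$$

Let $s_r=10^{-(r-j)^2}$ and $f=\frac45\sum_{r=1}^L\theta_rs_r$. Since $s_j=1$ and $\sum_{r\ne j}s_r<0.21$, we have $|f|\le1$ and $yf\ge0.29$.

**Computing $f$.** We use $2w+3$ nonnegative inputs, none of which depends on $y$. They are the indicators $\mathbf 1[p=i]$ and $\mathbf 1[q=i]$ for $i\in[w]$, together with $t$, $s_1$ and $10^{2j}$.

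The first $L$ steps compute $\theta_1$ by Horner's rule. Starting from $v=0$, step $r$ performs
$$v\leftarrow tv+\sum_{i=1}^w\mathbf 1[p=i]\Big(\sum_{i'=1}^wC_r(i,i')\,\mathbf 1[q=i']\Big).$$
Including copies of the inputs, each step uses $3w+4$ products.

The next $L$ steps accumulate $\sum_r\theta_rs_r$, using
$$\theta_{r+1}=3\theta_r^2-2,\qquad s_{r+1}=10^{-2r-1}\,s_r\,10^{2j}.$$
Each of these steps uses five products, including copies of $10^{2j}$ and of the partial sum.

Run this computation twice in parallel, on $x$ and on $x'$. The base kernels are $I$, $J$ and $[\eta u]$ for the $4w+6$ inputs $u$, with $\eta$ small. The width is at most $2+8(3w+4)\le58w\le m$. Layer $2L+1$ holds $f(x)$ and $f(x')$. Layer $2L+2$ holds their product, which we copy up to layer $l-1$.

**The output.** The combination
$$Q=\Big[\frac{1+f(x)f(x')}2\Big]=\tfrac12J+\tfrac12\,f\otimes f+\tfrac12\operatorname{diag}(1-f^2)$$
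is a nonnegative kernel with unit diagonal, so $Q^2\in\mathcal K^l_{\rm span}$. Expand the pointwise square. By the Schur product theorem every term is a kernel, and the cross term of the first two summands is $\frac12f\otimes f$. Hence $Q^2\succeq\frac12f\otimes f$.

Thus $f/\sqrt2$ lies in the unit ball and realizes $y$ with margin $1/5$. All $w^2L^2\ge c\,l^2m^2$ points are shattered, and (5) gives
$$nR^{*2}\ge\tfrac1{100}\min\{n,w^2L^2\}.$$
Inequality (2) gives the corresponding lower bound on $1+U^*$. □
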